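# How many Ising models are cascaded logistic models?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ising model and the cascaded logistic model each describe the binary activity of $m$ neurons with $m(m+1)/2$ parameters, but only the second is easy to normalize and sample. Park, Archer, Latimer and Pillow showed that the two models share the pentadiagonal Ising models, a family of dimension $3m-3$. We determine the dimension of the entire intersection up to an additive error of $\log_2 m$. It lies between $B(m)$ and $B(m)+\lfloor\log_2 m\rfloor$, where $B(m)=\sum_{i=1}^m(1+\lceil\log_2 i\rceil)\sim m\log_2 m$, and it equals $B(m)$ for infinitely many $m$. The lower bound comes from cascades in which the higher-order interactions generated by different neurons cancel exactly. The upper bound assumes nothing about sparsity or coupling strength, and rests on a Kraft-type inequality proved with valuations. We also identify all connectivity graphs that guarantee equivalence, and find the order of the dimension for maximum entropy models of every higher order.

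## 1 Introduction

A model of population spiking is most useful when its parameters are interpretable and its probabilities are computable. The Ising model, or pairwise maximum entropy (maxent) model, has the first property [1], but its normalizer is a sum over $2^m$ spike words. The cascaded logistic model [2] has the second, since it generates each neuron by a logistic regression on the preceding ones. It is also known as a fully visible sigmoid belief network [3], the logistic conditionals family [4], or a one-layer autoregressive network [5]. A distribution in both models has both advantages, so it is natural to ask how many such distributions there are.

The obstacle is that summing a neuron out of an Ising model usually creates higher-order interactions. One can approximate these interactions away [4, 6], absorb them into richer conditionals [7], or limit them by ordering the neurons well [8]. Exact results are scarcer. Park et al. [2] proved that pentadiagonal Ising models are cascaded logistic, and noted that cascades with at most two parents per neuron are Ising models. The same mechanism underlies decimation in Boltzmann machines [9]. The star-triangle transformation [10] permits a third parent, at the price of fixing the bias. Each of these constructions has at most three free parameters per neuron. We know of no larger family in the literature, and of no subquadratic upper bound.

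We show that the correct number is about $\log_2 m$ free parameters per neuron, and we determine the total to within $\log_2 m$. Our construction borrows an idea from universal approximation proofs for restricted Boltzmann machines, in which a sharply tuned unit adjusts one interaction, one word, or two adjacent words [11, 12, 13, 14]. For the upper bound we use valuations, whose tropical counterpart was applied to those machines in [15]. The dimension theorems of [15, 16] describe generic fibers of a parametrization. Here we must bound every component of one special fiber, which requires a different argument.

## 2 Ising and cascaded logistic models

Let $\mathbf x\in\{0,1\}^m$ be a spike word, with $m\ge2$. Every real function of $\mathbf x$ is a unique multilinear polynomial, so it has a degree. A positive distribution $p$ is a *maxent model of order $r$* if $\log p$ has degree at most $r$. The *Ising model* is the case $r=2$:
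$$p(\mathbf x)\propto\exp\Big(\sum_{j\le i}J_{ij}x_ix_j\Big).$$

The *cascaded logistic model* has parameters $\theta=(h_i,w_{ij})_{j<i}$ and is given by
$$p_\theta(\mathbf x)=\prod_{i=1}^m\frac{e^{x_i\ell_i(\mathbf x)}}{1+e^{\ell_i(\mathbf x)}},\qquad \ell_i(\mathbf x)=h_i+\sum_{j<i}w_{ij}x_j. \tag{1}$$
We call $j$ a *parent* of $i$ if $w_{ij}\neq0$. Taking logarithms, as in [4],
$$\log p_\theta(\mathbf x)=\sum_i x_i\ell_i(\mathbf x)-\Phi_\theta(\mathbf x),\qquad \Phi_\theta(\mathbf x)=\sum_i\log\big(1+e^{\ell_i(\mathbf x)}\big). \tag{2}$$
The first sum is quadratic. The intersection of the two models therefore corresponds to
$$S_m=\{\theta:\deg\Phi_\theta\le2\}.$$

Let $D(m)$ be the largest dimension of a smooth submanifold contained in $S_m$. In the coordinates $e^{h_i},e^{w_{ij}}$, the set $S_m$ is cut out by polynomial equations, and its map to the coordinates $e^{J_{ij}}$ is rational and injective. Thus $D(m)$ is the usual semialgebraic dimension of the intersection in either parametrization. Allowing all orderings of the neurons gives a finite union of copies, which has the same dimension.

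## 3 Intersection of the models

### 3.1 Dimension

With $k=\lceil\log_2 m\rceil$, define
$$B(m)=\sum_{i=1}^m\big(1+\lceil\log_2 i\rceil\big)=m+\sum_{a\ge0}\max(m-2^a,0)=(k+1)m-2^k+1. \tag{3}$$
The last expression lies between $m\log_2m$ and $m\log_2m+0.09m+1$.

**Theorem 1** (Dimension of the intersection)**.** *For every $m\ge2$,*
$$B(m)\le D(m)\le B(m)+\lfloor\log_2m\rfloor.$$
*Moreover, $D(m)=B(m)$ whenever $|m-2^s-s|\le1$ for some integer $s\ge1$.*

The proof is in Appendix A. The table compares the result with the pentadiagonal family, which falls short of the full dimension from five neurons on.

| $m$ | 4 | 5 | 7 | 10 | 20 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
| Pentadiagonal [2] | 9 | 12 | 18 | 27 | 57 | 297 | 2997 |
| Intersection, $D(m)$ | 9 | 13 | 21 | 35 | 89 | 673–679 | 9977–9986 |
| Either full model | 10 | 15 | 28 | 55 | 210 | 5050 | 500500 |

### 3.2 Hub models

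The lower bound is attained by a simple architecture. Call $\theta$ a *$k$-hub model* if all parents are among the first $k$ neurons, that is, $w_{ij}=0$ for $j>k$.

**Theorem 2** (Hub models can be completed to Ising models)**.** *Let $k\ge1$ and $2^{k-1}\le m$. Designate $2^{k-1}-k$ of the neurons $k+1,\dots,m$ as correctors, and give all other neurons arbitrary $k$-hub parameters. The correctors can then be given $k$-hub parameters that make $p_\theta$ exactly an Ising model. The choice can be made so that, near $\theta$, the $k$-hub models in $S_m$ form an analytic manifold of dimension $(k+1)m-2^k+1$.*

The proof is in Appendix B. Two hubs need no corrector and give dimension $3m-3$. Three hubs need a single corrector, however large the population, and give $4m-7$. The choice $k=\lceil\log_2m\rceil$ gives $B(m)$.

Cancellation also occurs in densely connected cascades. Appendix B exhibits points of $S_m$ with about $m^2/4$ nonzero weights, so the upper bound in Theorem 1 cannot be obtained by counting parents.

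### 3.3 Connectivity graphs

The pentadiagonal condition restricts only which couplings may be nonzero. We can describe all sufficient conditions of this kind. For a graph $G$ on the neurons, let $\mathcal I_G$ be the family of Ising models with arbitrary diagonal terms and with couplings supported on the edges of $G$.

**Theorem 3** (Graphs that guarantee equivalence)**.** *If $G$ has treewidth at most two, there is an ordering under which every model in $\mathcal I_G$ is cascaded logistic. Otherwise, Lebesgue-almost every model in $\mathcal I_G$ is cascaded logistic under no ordering.*

The first half is essentially the decimation argument of [2, 9]. Both halves are proved in Appendix C. A graph of treewidth at most two has at most $2m-3$ edges. Hence no condition on connectivity alone gives more than $3m-3$ dimensions, and the further dimensions in Theorem 1 require relations among the parameters.

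### 3.4 Higher-order maxent models

Define $D_r(m)$ like $D(m)$, with the condition $\deg\Phi_\theta\le r$. By (2), for $r\geq 2$ this is the dimension of the intersection with the maxent model of order $r$.

**Theorem 4** (Intersection with higher-order models)**.** *For $2\le r<m$,*
$$\max\big\{B(m),\,(r+1)(m-r/2)\big\}\le D_r(m)\le m(\log_2m+r+1).$$

The proof is in Appendix D. Thus $D_r(m)=\Theta(m(r+\log m))$ uniformly in $r$. Admitting all interactions up to any order $r=o(\log m)$ leaves the leading term $m\log_2m$ unchanged.

## 4 Conclusion

The Ising and cascaded logistic models overlap in about $m\log_2m$ dimensions. This exceeds the pentadiagonal family by an unbounded factor, because different neurons can cancel each other's higher-order interactions. It is still a vanishing fraction of the dimension of either model. A cascade with $\lceil\log_2m\rceil$ hubs comes within $\log_2m$ dimensions of the maximum over all architectures. We conjecture that $D(m)=B(m)$ for every $m$, but have proved equality only for the values stated in Theorem 1.

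## References

[1] E. Schneidman, M. J. Berry, R. Segev, and W. Bialek. Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature*, 440:1007–1012, 2006.

[2] I. M. Park, E. Archer, K. Latimer, and J. W. Pillow. Universal models for binary spike patterns using centered Dirichlet processes. *Advances in Neural Information Processing Systems*, 26:2463–2471, 2013.

[3] R. M. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56:71–113, 1992.

[4] C. Schäfer. On parametric families for sampling binary data with specified mean and correlation. arXiv:1111.0576.

[5] D. Wu, L. Wang, and P. Zhang. Solving statistical mechanics using variational autoregressive networks. arXiv:1809.10606.

[6] D. R. Cox and N. Wermuth. A note on the quadratic exponential binary distribution. *Biometrika*, 81:403–408, 1994.

[7] I. Biazzo. The autoregressive neural network architecture of the Boltzmann distribution of pairwise interacting spins systems. arXiv:2302.08347.

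[8] S. Biswal, M. Vuffray, and A. Y. Lokhov. Selecting optimal variable order in autoregressive Ising models. arXiv:2602.20394.

[9] L. K. Saul and M. I. Jordan. Learning in Boltzmann trees. *Neural Computation*, 6:1174–1184, 1994.

[10] M. E. Fisher. Transformations of Ising models. *Physical Review*, 113:969–981, 1959.

[11] L. Younes. Synchronous Boltzmann machines can be universal approximators. *Applied Mathematics Letters*, 9:109–113, 1996.

[12] N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. *Neural Computation*, 20:1631–1649, 2008.

[13] G. Montúfar and N. Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. *Neural Computation*, 23:1306–1319, 2011.

[14] G. Montúfar and J. Rauh. Hierarchical models as marginals of hierarchical models. arXiv:1508.03606.

[15] M. A. Cueto, J. Morton, and B. Sturmfels. Geometry of the restricted Boltzmann machine. arXiv:0908.4425.

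[16] G. Montúfar and J. Morton. Dimension of marginals of Kronecker product models. arXiv:1511.03570.

[17] S. Lang. *Algebra*, revised third edition. Springer, 2002.

[18] H. L. Bodlaender and A. M. C. A. Koster. Treewidth computations I. Upper bounds. *Information and Computation*, 208:259–275, 2010.

## A Proof of theorem 1

The lower bound is Theorem 2 with $k=\lceil\log_2m\rceil$. Here we prove the upper bound and the cases of equality.

### A.1 Free and bound parameters

Put $b_{i0}=e^{h_i}$ and $b_{ij}=e^{w_{ij}}$. On a $d$-dimensional submanifold of $S_m$, some $d$ of these numbers serve as local coordinates, and we can give them values that are algebraically independent over $\mathbb Q$. It therefore suffices to fix an arbitrary $\theta\in S_m$ and bound the transcendence degree over $\mathbb Q$ of all the $b_{ij}$.

We adjoin these numbers one column at a time. For $0\le j<m$, let
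$$K_j=\mathbb Q(b_{il}:0\le l\le j,\ l<i\le m)\subset\mathbb R.$$
For $1\le j<i$, call the pair $(i,j)$ *active* if $b_{ij}$ is transcendental over $K_{j-1}$. Its *level* $\lambda(i,j)$ is the number of active pairs $(i,l)$ with $1\le l<j$. The active pairs of one neuron thus have levels $0,1,2,\dots$ from left to right, and their entries $b_{ij}$ are algebraically independent over $\mathbb Q$. A pair of level $a$ requires $i\ge a+2$.

List the active pairs of column $j$ in nondecreasing order of level. Call a pair *free* if its entry is transcendental over the field generated by $K_{j-1}$ and the earlier entries of the list. Call the other active pairs *bound*. The free entries form a transcendence basis of $K_j$ over $K_{j-1}$. Every bound entry is algebraic over the field generated by $K_{j-1}$ and the free entries preceding it.

Let $F_a$ be the number of free pairs of level $a$, over all columns. Since $K_0$ has $m$ generators,
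$$\operatorname{trdeg}(K_{m-1}/\mathbb Q)\le m+\sum_{a\ge0}F_a. \tag{4}$$

### A.2 A Kraft-type inequality

A *valuation* on a field $L$ is a homomorphism $v:L^\times\to\mathbb R$, with $v(0)=\infty$, such that $v(\xi+\eta)\ge\min(v(\xi),v(\eta))$. Equality holds whenever $v(\xi)\ne v(\eta)$. We use two standard facts.

**(V1)** If $v$ vanishes on $K^\times$ for a subfield $K$, it vanishes on every nonzero element algebraic over $K$. Otherwise the nonzero terms of that element's minimal equation would have distinct values and could not sum to zero.

**(V2)** If $L$ is finitely generated over $K$ and $\xi_1,\dots,\xi_t\in L$ are algebraically independent over $K$, some valuation on $L$ vanishes on $K^\times$ and takes the value $1$ at each $\xi_s$. To construct it, complete the $\xi_s$ to a transcendence basis, and assign to a polynomial in this basis the least total degree of its monomials. This gives a valuation on the rational function field, and real valuations extend to finite field extensions [17, Ch. XII].

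**Lemma 1.** *Let $K$ be a field with $K_{j-1}\subseteq K\subseteq K_j$ and $t=\operatorname{trdeg}(K_j/K)\ge1$. Let $E$ be the set of $i>j$ for which $b_{ij}$ is transcendental over $K$. Then*
$$\sum_{i\in E}2^{-\lambda(i,j)}\ge1-2^{-t}.$$

*Proof.* For $y\in\{0,1\}^{j-1}$ and $i>j$, put
$$u_i(y)=b_{i0}\prod_{l=1}^{j-1}b_{il}^{y_l}\in K_{j-1}.$$
Since $\Phi_\theta$ has degree at most two, $\Phi_\theta(y,1,0,\dots,0)-\Phi_\theta(y,0,0,\dots,0)$ is affine in $y$. Exponentiating gives
$$\prod_{i>j}\frac{1+b_{ij}u_i(y)}{1+u_i(y)}=g_0\prod_{l=1}^{j-1}g_l^{y_l}. \tag{5}$$
All factors are positive. Evaluating at $y=0$ and at the unit vectors shows that each $g_l$ lies in $K_j^\times$.

Let $v$ be any valuation on $K_j$ vanishing on $K^\times$, and define
$$z_i(y)=v\big(1+b_{ij}u_i(y)\big)-\min\big(0,v(b_{ij})\big),\qquad z(y)=\sum_{i>j}z_i(y).$$
Each $z_i$ is nonnegative. It vanishes identically if $v(b_{ij})\ne0$, and by (V1) also if $i\notin E$. Applying $v$ to (5) gives
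$$z(y)=z(0)+\sum_{l=1}^{j-1}v(g_l)\,y_l. \tag{6}$$

We first bound the support of $z$ from above. Suppose $z_i(y)>0$ and $z_i(y')>0$. Then $v(b_{ij})=0$, and subtraction gives $v\big(b_{ij}(u_i(y)-u_i(y'))\big)>0$. Since $u_i(y)-u_i(y')\in K$, this forces $u_i(y)=u_i(y')$.

For $i\in E$, fix all coordinates of $y$ except the $\lambda(i,j)$ coordinates $l$ for which $(i,l)$ is active. The corresponding $b_{il}$ are algebraically independent, so $u_i$ is injective on the resulting subcube. Hence $z_i$ is positive at no more than one point of each such subcube. For uniformly distributed $y$, it follows that
$$\Pr[z(y)>0]\le\sum_{i\in E}2^{-\lambda(i,j)}. \tag{7}$$

It remains to choose $v$ so that the support of $z$ is large. Let $K'=K(g_1,\dots,g_{j-1})$.

Suppose $K_j$ is algebraic over $K'$. Then $t$ of the numbers $g_1,\dots,g_{j-1}$ are algebraically independent over $K$. By (V2), choose $v$ equal to $1$ on them. By (6), switching any of the corresponding coordinates from $0$ to $1$ increases $z$ by one. Since $z\ge0$, it is positive whenever one of these $t$ coordinates equals $1$. Thus $\Pr[z>0]\ge1-2^{-t}$.

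Otherwise some $b_{ij}$ is transcendental over $K'$, and so is $1+b_{ij}u_i(0)$. Choose $v$ vanishing on $K'^\times$ with $v(1+b_{ij}u_i(0))=1$. Then $z(0)>0$, and $z$ is constant by (6). Thus $\Pr[z>0]=1$.

In both cases (7) gives the result. □

### A.3 Counting free pairs

**Lemma 2.** *For every $a\ge0$, either $F_a\le m-2^a$ or $\sum_{s\ge a}F_s\le a-1$.*

*Proof.* Each neuron has at most one pair of each level, so $F_0\le m-1$ and $F_1\le m-2$. We may therefore assume that $a\ge2$ and $T:=\sum_{s\ge a}F_s\ge a$, and we must show that $F_a\le m-2^a$.

Call an active pair *high* if its level $\lambda$ is at least $a$, and give it *mass* $2^{a-\lambda}$. The high pairs of one neuron have masses $1,\frac12,\frac14,\dots$ from left to right. At most $n=m-a-1$ neurons have high pairs. Let $t_j$ be the number of free high pairs in column $j$, so that $T=\sum_jt_j$. Write
$$\varphi(t)=2^a-2^{a-t}.$$

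Let $U$ be any set of $t\ge1$ free high pairs in column $j$. Apply Lemma 1 to the field $K$ generated over $K_{j-1}$ by the free entries of that column outside $U$. By the order of our list, all entries of level below $a$ in this column are algebraic over $K$. Hence
$$\operatorname{mass}(U)+\operatorname{mass}(\text{bound high pairs in column }j)\ge\varphi(t). \tag{8}$$
In particular, the high pairs in column $j$ have total mass at least $\varphi(t_j)$.

*Case 1: some column has $t_j\ge a-1$.* Let $j^*$ be the first such column. Let $X$ and $Y$ be the numbers of bound and free pairs of level exactly $a$ in the earlier columns. Exactly $X+Y$ neurons have a high pair before column $j^*$.

Suppose $P$ of the earlier columns have $t_j\ge1$. Each has mass at least $\varphi(1)=2^{a-1}$, while each neuron supplies total mass at most $2$. Also $Y\le P(a-2)$. Since $2^{a-2}\ge2(a-2)$ for all integers $a\ge2$,
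$$X+Y\ge P\,2^{a-2}\ge2P(a-2)\ge2Y.$$
Thus $X\ge Y$.

Let $X'$ be the number of bound pairs of level exactly $a$ in column $j^*$. Every other bound high pair in that column belongs to one of the $X+Y$ neurons above and has mass at most $\frac12$. Using (8) with $t=a-1$,
$$X'+X\ge X'+\frac{X+Y}2\ge\varphi(a-1)-(a-1)=2^a-a-1.$$
There are at most $n$ pairs of level $a$, and at least $X+X'$ of them are bound. Therefore
$$F_a\le n-(2^a-a-1)=m-2^a.$$

*Case 2: every column has $t_j\le a-2$.* Then $a\ge3$. Now let $P$ be the total number of columns with $t_j\ge1$. Since $T\ge a$, we have $P\ge2$, and if $P=2$ then both nonzero $t_j$ are at least $2$. One neuron supplies mass at most $2-2^{1-P}$ to these $P$ columns, so
$$\sum_j\varphi(t_j)\le(2-2^{1-P})\,n. \tag{9}$$

If $T=3$, then $a=3$ and the nonzero $t_j$ are $(1,1,1)$. Inequality (9) reads $12\le7n/4$. Hence $n\ge7$, so $m\ge11$ and $F_3\le3\le m-8$.

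Suppose $T\ge4$, and sort the nonzero $t_j$ in decreasing order. This list is obtained by $T-4$ unit increments from one of the following lists, padded with zeros:

- $(2,2)$ if $P=2$, in which case put $\gamma=3/2$;
- $(2,1,1)$ if $P=3$, in which case put $\gamma=7/4$;
- $(1,1,1,1)$ if $P\ge4$, in which case put $\gamma=2$.

The starting list has $\sum\varphi=\gamma2^a$, and $2-2^{1-P}\le\gamma\le2$. Each increment adds at least $4$ to the sum, because $\varphi(t)-\varphi(t-1)=2^{a-t}\ge4$ for $1\le t\le a-2$. So (9) gives
$$\gamma2^a+4(T-4)\le\gamma n.$$
It follows that $T-4\le n-2^a$. Therefore $F_a\le T\le m-2^a+3-a\le m-2^a$. □

### A.4 Completing the proof

Let $a$ be the least level with $F_a>m-2^a$. Since $F_a\geq0$ at every level, it exists and satisfies $a\le\lfloor\log_2m\rfloor+1$. By Lemma 2, the right side of (4) is at most
$$m+\sum_{s<a}(m-2^s)+(a-1)\le B(m)+\lfloor\log_2m\rfloor.$$
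This proves the upper bound.

Now suppose $|m-2^s-s|\le1$ with $s\ge1$. If there were a free pair of level at least $s+1$, then (8) with $a=s+1$ and $t=1$ would require mass at least $2^s$ in its column. (The derivation of (8) does not use the assumption on $T$.) But at most $m-s-2\le2^s-1$ neurons could contribute, each with mass at most $1$. Hence $F_a=0$ for $a>s$.

For $a\le s$ we have $a-1\le s-1\le m-2^a$, so either alternative of Lemma 2 gives $F_a\le m-2^a$. The right side of (4) is then at most $B(m)$. □

## B Proof of theorem 2

For a $k$-hub model, $\Phi_\theta$ depends only on $y=(x_1,\dots,x_{k-1})$ and $s=x_k$. Let $\mathcal F$ be the space of all functions of $(y,s)$, and let $\mathcal Q$ be the subspace of degree at most two. Let $\mathcal Q_0\subseteq\mathcal Q$ consist of the functions $\alpha(y)+s\beta(y)$ with $\alpha,\beta$ affine.

Write $|y|=\sum_l y_l$ and $R=\{y:|y|\ge2\}$, so that $|R|=2^{k-1}-k$. Let $\mathcal F_R$ be the space of functions that vanish for $y\notin R$. An affine function of $y$ is determined by its values on $\{|y|\le1\}$, and these values are arbitrary. Hence $\mathcal F=\mathcal Q_0\oplus\mathcal F_R$. Let $\pi$ be the projection onto $\mathcal F_R$ along $\mathcal Q_0$.

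Assign one corrector to each $\eta\in R$, and give it the affine input
$$\ell_\eta(y,s)=(1-s)c_{\eta,0}+s\,c_{\eta,1}+d(y,\eta)\log\varepsilon,$$
where $d$ is Hamming distance and $\varepsilon>0$. If $\Psi$ is the contribution of the other neurons, then
$$\Phi(y,s)=\Psi(y,s)+\sum_{\eta\in R}\log\big(1+e^{c_{\eta,s}}\varepsilon^{d(y,\eta)}\big). \tag{10}$$
This expression extends analytically to $\varepsilon=0$. There the sum equals $\log(1+e^{c_{y,s}})$ for $y\in R$ and vanishes for $y\notin R$.

The function $q(y,s)=\binom{|y|}2$ lies in $\mathcal Q\cap\mathcal F_R$ and is positive for $y\in R$. Choose $M$ so large that $Mq-\pi\Psi$ is positive whenever $y\in R$. At $\varepsilon=0$, the equation $\pi\Phi=Mq$ reads
$$\log(1+e^{c_{y,s}})=(Mq-\pi\Psi)(y,s),\qquad y\in R,\ s\in\{0,1\}.$$
It has a solution, and its Jacobian in $c$ is diagonal with positive entries. By the implicit function theorem, it also has a solution with invertible Jacobian for small $\varepsilon>0$. For this solution $\Phi\in Mq+\mathcal Q_0\subseteq\mathcal Q$, so $p_\theta$ is an Ising model.

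At this point the derivative of $\Phi$ in $c$ maps onto $\mathcal F/\mathcal Q_0$, and hence onto $\mathcal F/\mathcal Q$. The map from $k$-hub parameters to $\Phi_\theta$ modulo $\mathcal Q$ is therefore a submersion. Its zero set is locally an analytic manifold of dimension
$$\Big[\tfrac{k(k+1)}2+(m-k)(k+1)\Big]-\Big[2^k-1-\tfrac{k(k+1)}2\Big]=(k+1)m-2^k+1.\qquad\square$$

**A dense example.** Let $m=2k+1$, give the first $k$ neurons no parents, and put $\sigma=x_1+\dots+x_k$. Give the other neurons the inputs $c_\nu+\tau(\sigma-\nu)$ for $\nu=0,\dots,k$, and put $\varepsilon=e^{-\tau}$. Their contribution to $\Phi$ is
$$\tau\frac{\sigma(\sigma+1)}2+\sum_{\nu\le\sigma}\log\big(e^{c_\nu}+\varepsilon^{\sigma-\nu}\big)+\sum_{\nu>\sigma}\log\big(1+e^{c_\nu}\varepsilon^{\nu-\sigma}\big).$$
At $c=0$ and $\varepsilon=0$, the two sums total $\log2$ for every $\sigma\in\{0,\dots,k\}$. Their Jacobian in $c$ is triangular with diagonal entries $\frac12$. For small $\varepsilon>0$ we can therefore choose $c$ to keep the total equal to $\log2$. The resulting point of $S_m$ has $k(k+1)$ nonzero weights.

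## C Proof of theorem 3

Given an ordering, let $C_i$ be the component of $i$ in the subgraph induced on $\{i,\dots,m\}$. Let $N(i)$ be the set of vertices $j<i$ adjacent to $C_i$. These are the parent sets of [8]. Equivalently, $N(i)$ is the neighborhood of $i$ after the vertices $m,\dots,i+1$ have been eliminated, where eliminating a vertex joins its neighbors and deletes it. The treewidth of $G$ is the minimum over orderings of $\max_i|N(i)|$ [18].

Suppose the treewidth is at most two, and choose an ordering with $|N(i)|\le2$ for all $i$. Summing out $x_{i+1},\dots,x_m$ produces one positive factor for each component $C$ of the subgraph on those vertices. This factor depends only on the neighbors of $C$, which form the set $N(\min C)$. The logarithm of a positive function of at most two binary variables has degree at most two. Hence the marginal of $x_1,\dots,x_i$ is an Ising model, and the conditional of $x_i$ given its predecessors is logistic.

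Suppose the treewidth is at least three, and fix any ordering. Some $N(i)$ contains vertices $j_1<j_2<j_3$. Let $\kappa(J)$ be the coefficient of $x_{j_1}x_{j_2}x_{j_3}$ in the log marginal of $x_1,\dots,x_{j_3}$. It is analytic in $J$. It vanishes for a cascaded logistic model, because the conditional log-odds of $x_{j_3}$ is then affine. We show that $\kappa$ is not identically zero on $\mathcal I_G$.

Take a spanning tree of $C_i$, attach each $j_s$ by one edge of $G$, and repeatedly delete all other leaves. What remains consists of three paths from a vertex $o\in C_i$ to $j_1,j_2,j_3$. Set the couplings on these paths to $1$, and set all other parameters except $J_{oo}$ to $0$.

Summing out the interior of a path multiplies positive nonsingular $2\times2$ matrices. It therefore leaves a nonzero effective coupling $\gamma_s$ between $o$ and $j_s$. After summing out $x_o$, the log marginal is an affine function plus
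$$\log\big(1+e^{h+\gamma_1x_{j_1}+\gamma_2x_{j_2}+\gamma_3x_{j_3}}\big),$$
where $h$ differs from $J_{oo}$ by a constant. As $h\to-\infty$,
$$\kappa=e^h\prod_{s=1}^3(e^{\gamma_s}-1)+O(e^{2h}),$$
which is eventually nonzero. The zero set of $\kappa$ thus has measure zero. Taking the union over the finitely many orderings completes the proof. □

## D Proof of theorem 4

We have $D_r(m)\ge D(m)\ge B(m)$. Also, if the parents of each neuron lie among its $r$ immediate predecessors, then $\deg\Phi_\theta\le r$. This family has dimension $\sum_i\min(i,r+1)=(r+1)(m-r/2)$.

For the upper bound, fix $\theta$ with $\deg\Phi_\theta\le r$ and use the definitions of Appendix A.1. Let $(i,j)$ be a free pair of level $a$. Let $K$ be generated over $K_{j-1}$ by the other free entries of column $j$. Every entry of that column which is transcendental over $K$ has level at least $a$. By (V2), choose a valuation vanishing on $K^\times$ with $v(1+b_{ij}u_i(0))=1$, and define $z$ as in Lemma 1. Then $z(0)>0$. The proof of (7) did not use the degree of $\Phi_\theta$, so $\Pr[z>0]\le m2^{-a}$.

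The logarithm of the left side of (5) now has degree at most $r-1$ in $y$. By Möbius inversion, that side equals
$$\prod_{|A|\le r-1}g_A^{\,\prod_{l\in A}y_l},\qquad g_A\in K_j^\times,$$
where $A$ ranges over subsets of $\{1,\dots,j-1\}$. So $z$ is a nonzero, nonnegative polynomial of degree at most $r-1$.

Choose a monomial of $z$ of highest degree. Its coefficient survives every assignment of the variables outside it, so $\Pr[z>0]\ge2^{1-r}$. Comparing the two estimates gives $a\le\log_2m+r-1$. Each neuron therefore has at most $\log_2m+r$ free pairs, and (4) gives $D_r(m)\le m(\log_2m+r+1)$. □
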